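\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\T}{^{\top}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\thetatrue}{\theta^\star}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}

\title{Gray-Box Optimization with Near-Optimal Regret for Every Model Class}
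\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential gray-box optimization, a known Lipschitz loss is applied to the outputs of a model that is linear in $d$ unknown parameters, and the outputs are measured with noise.
Baumg\"artner, Simpson and Diehl bound the regret after $N$ steps by $\mathcal O(d\sqrt N\log N)$, whatever the structure of the model.
We determine, for every model class and up to logarithmic factors, the smallest coefficient that can replace $d$ when the problems are fixed in advance and the noise is independent.
It is the square root of the \emph{design dimension}, which is defined by a noise-free game about Gaussian widths.
A deterministic elimination method attains this coefficient.
The converse holds against all adaptive policies and is proved by building the losses from independent copies of the policy's own estimate.
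As consequences, the regret for an unknown impulse response of length $d$ is $\sqrt{dN}$ rather than $d\sqrt N$, and for an unknown $p\times p$ gain matrix it is $p\sqrt N$ rather than $p^2\sqrt N$, up to logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} gray-box optimization, minimax regret, experimental design, Gaussian width, linear bandit

\section{Introduction}

The operator of a technical process usually knows what its outputs cost, and knows how they depend on the inputs up to a list of coefficients.
Gray-box optimization uses both kinds of knowledge.
In the formulation of \citet{BSD}, the decision at time $n$ should approximate
\begin{align}
u_n^\star\in\arg\min_{u\in\U_n}\ l_n(u,A_n(u)\thetatrue),
\end{align}
where the loss $l_n$ and the matrix-valued function $A_n$ are known and $\thetatrue\in\Theta\subset\R^d$ is not.
Applying $u_n$ produces a noisy measurement of the vector $A_n(u_n)\thetatrue$.
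In the normalization of Section~\ref{sec:setup}, their data-independent regret bound for an optimistic method reads
\begin{align}\label{eq:source}
R_N\le 2L_z\sqrt{c_\theta^2+c_v^2d\log(1+N/d)+2c_v^2\log(1/\delta)}\ \sqrt{2Nd\log(1+N/d)}
\end{align}
with probability $1-\delta$.
Here $L_z$ is the Lipschitz constant of the loss, $c_\theta$ bounds the parameter, and $c_v$ is the noise level.

The right-hand side has order $d\sqrt N\log N$, as for a black-box linear bandit with $d$ unknowns.
The data-dependent version replaces $d\log(1+N/d)$ by a log-determinant, which is still of order at least $d$ once all directions have been excited.
Yet a model that returns an entire output trajectory should be easier to optimize than one that returns a single number.
This paper quantifies the difference.
To each model class we attach a number $\kappa_N$, its design dimension, and we show that $\sqrt{\kappa_N}$ is the correct coefficient of $\sqrt N$.

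\subsection{Related Work}

Composite objectives were studied in Bayesian optimization by \citet{AF}.
Regret bounds for vector-valued measurements are given by \citet{CG} and \citet{WJ} for kernel models, and by \citet{KLK} for linear losses.
The bound \eqref{eq:source} extends the analysis of \citet{APS} to several outputs and Lipschitz losses.

For scalar linear bandits the worst case is well understood.
With changing action sets, the rate is $d\sqrt{N\log N}$ \citep{LWZ,LWCZ,Zhang}, and with a fixed set it is $d\sqrt N$ \citep{KWang,Gopalan}.
For polynomially many actions per step, chosen in advance, the layered methods of \citet{Auer} and \citet{Chu} achieve $\sqrt{dN}$ up to logarithms.
Our method uses their layering.
\citet{Jin} shows that this last rate is unattainable when the action sets react to past measurements.

The closest complexity measure is the Gaussian-width design criterion of \citet{KS}, which \citet{WKJ} use for regret minimization on a fixed action set.
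It describes fixed sampling plans, and adaptive sampling can beat such plans by polynomial factors \citep{MXJ}.
Our measure is a sequential version of that criterion, in the spirit of the eluder dimension \citep{RVR}.
Section~\ref{sec:nested} shows that the sequential form is needed.
The decision-estimation coefficient \citep{Foster} applies far more generally, but its upper and lower bounds differ by an estimation term that grows polynomially with $d$.

\subsection{Contribution}

We prove a regret bound of order $L_zc_v\sqrt{N\kappa_N}$, up to logarithmic factors (Theorem~\ref{thm:upper}).
For structured models it is smaller than \eqref{eq:source} by as much as $\sqrt d$.
Without structure it still saves a factor $\sqrt{\log N}$ when $d\ge\log N$ (Corollary~\ref{cor:worst}).
We also prove a lower bound for \emph{every} model class (Theorem~\ref{thm:lower}).
It implies that no regret bound of the form $b\sqrt N$, valid for all horizons, has a coefficient smaller than ours by more than logarithmic factors (Corollary~\ref{cor:optimal}).
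These results require independent noise and problems that do not react to the measurements; Remark~\ref{rem:assumptions} compares this with the earlier setting.

\subsection{Outline}

Section~\ref{sec:setup} states the problem and Section~\ref{sec:dimension} defines the design dimension.
The method follows in Section~\ref{sec:method}, and both regret bounds in Section~\ref{sec:regret}.
Section~\ref{sec:bandit} specializes them to linear bandits, Section~\ref{sec:examples} evaluates them for multi-output models, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

The Euclidean, spectral and Frobenius norms are $\norm\cdot$, $\norm\cdot_2$ and $\fro\cdot$, and $\preceq$ is the semidefinite order.
The vector $g$ is standard Gaussian in $\R^d$.
The letters $c,C$ denote positive universal constants that may change between occurrences.
Policies and all selections made by them are taken to be measurable.

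\section{Problem statement}\label{sec:setup}

At time $n\in\{0,\dots,N-1\}$, the policy is shown a compact action set $\U_n$ and continuous functions $A_n:\U_n\to\R^{n_z\times d}$ and $l_n:\U_n\times\R^{n_z}\to\R$.
It selects $u_n\in\U_n$, possibly at random, and measures $y_n=A_n(u_n)\thetatrue+v_n$.
With $\varphi_n(u,\theta)=l_n(u,A_n(u)\theta)$, the regret is
\[
R_N=\sum_{n=0}^{N-1}r_n,\qquad r_n=\varphi_n(u_n,\thetatrue)-\min_{u\in\U_n}\varphi_n(u,\thetatrue).
\]

The matrices $A_n(u)$ are the \emph{regressors}, and a nonempty compact set of regressors is a \emph{menu}.
A \emph{model class} $\M$ is a family of menus that contains all nonempty compact subsets of its members.
For a fixed plant $A:\U\to\R^{n_z\times d}$ under changing prices and input constraints, $\M$ consists of the menus contained in $A(\U)$.
Several actions may share a regressor, so an action may include decisions that affect the loss but not the plant.

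\begin{assumption}[Model class]\label{ass:model}
For a known model class $\M$, we have $A_n(\U_n)\in\M$ for all $n$.
The supremum of $\fro A$ over the regressors of $\M$ equals $1$.
\end{assumption}

\begin{assumption}[Parameters and losses]\label{ass:loss}
The known set $\Theta$ contains $\thetatrue$, and $\norm\theta\le c_\theta$ on $\Theta$ for some $c_\theta>0$.
Each function $l_n(u,\cdot)$ is $L_z$-Lipschitz.
\end{assumption}

\begin{assumption}[Fixed problems and independent noise]\label{ass:noise}
The sequence $(\U_n,A_n,l_n)_n$ is deterministic, although it is revealed one step at a time.
Given the past and $u_n$, the law of $v_n$ depends only on $(n,u_n)$ and satisfies $\E e^{x\T v_n}\le e^{c_v^2\norm x^2/2}$ for all $x$.
\end{assumption}

The minimax regret $R_N^\star$ is the infimum over policies of the supremum of $\E R_N$ over all instances satisfying these assumptions, for given $\M,\Theta,L_z,c_v$.

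\begin{remark}[Comparison of assumptions]\label{rem:assumptions}
An affine change of coordinates turns the weighted norms of \citet{BSD} into Euclidean ones, and our $c_\theta$ is then their product $c_\theta c_A$.
A loss that is Lipschitz only on the attainable outputs can be extended with the same constant.
We do not need $\Theta$ to be convex.

Assumption~\ref{ass:noise} is stronger than what their proof needs, since that proof also covers martingale noise and problems that depend on the past.
Dependence of the problems on the past cannot be allowed here, as Section~\ref{sec:bandit} explains.
For a scalar measurement with $|y_n|\le B$, martingale noise can be allowed: replace $y_n$ by a random element of $\{-B,B\}$ with mean $y_n$, after which Assumption~\ref{ass:noise} holds with $c_v=B$.
\end{remark}

\section{Gaussian widths and the design dimension}\label{sec:dimension}

To compare the actions in a menu $\X$, it suffices to predict their outputs.
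For an information matrix $\Gamma\succ0$, the relevant error is the \emph{width}
\[
w(\X,\Gamma)=\E\max_{A\in\X}\norm{A\Gamma^{-1/2}g}.
\]
By Jensen's inequality, the width does not increase when $\Gamma$ increases in the order $\preceq$.
A confidence ellipsoid in effect replaces it by $\sqrt d\max_A\norm{A\Gamma^{-1/2}}_2$, which can be much larger.
Widths control non-Gaussian errors through the following consequence of the majorizing measure theorem \citep{Talagrand}; see \citet[Sections 8.5 and 8.6]{Vershynin}.

\begin{theorem}[Talagrand's comparison inequality]\label{thm:talagrand}
There is a universal constant $c_T\ge1$ with the following property.
Let $Z$ be a random vector with $\Prob[x\T Z>t\sigma]\le e^{-t^2/2}$ for all unit vectors $x$ and all $t>0$.
Let $F$ be a seminorm with $F\le\rho\norm\cdot$.
Then $\E F(Z)\le c_T\sigma\E F(g)$, and for all $t>0$,
\[
\Prob\big[F(Z)>c_T\sigma(\E F(g)+t\rho)\big]\le2e^{-t^2}.
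\]
\end{theorem}

Next we ask how long the widths can stay large when measurements must be taken from the menu on offer.
Let $\mathcal D(\X)$ be the convex hull of $\{A\T A:A\in\X\}$.

\begin{definition}[Design dimension]
The $\epsilon$-\emph{design game} has a state $\Gamma\succ0$.
In one move, an adversary offers a menu $\X\in\M$ with $w(\X,\Gamma)\ge\epsilon$, a designer answers with some $M\in\mathcal D(\X)$, and the state becomes $\Gamma+M$.
Let $D(\epsilon,\Gamma)\ge0$ be the number of moves the adversary can force.
That is, $D(\epsilon,\Gamma)\ge t+1$ if and only if some $\X\in\M$ satisfies $w(\X,\Gamma)\ge\epsilon$ and $D(\epsilon,\Gamma+M)\ge t$ for all $M\in\mathcal D(\X)$.
The \emph{design dimension} of $\M$ is
\[
\kappa_N=\sup_{\epsilon>0}\ \epsilon^2\min\{N,D(\epsilon,\eye)\}.
\]
\end{definition}

The game involves no losses, parameters or measurements.
We also use the information gain
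\[
G_N=\sup\ \log\det\Big(\eye+\sum_{n=0}^{N-1}A_n\T A_n\Big),
\]
where the supremum is over sequences of regressors of $\M$.
By Assumption~\ref{ass:model} and concavity of the logarithm,
\begin{align}\label{eq:gain}
\log2\le G_N\le d\log(1+N/d)\le N.
\end{align}
The following estimates are proved in the appendix.

\begin{proposition}[Bounds on the design dimension]\label{prop:dimension}
For every $N\ge1$:
\begin{enumerate}
\item[(i)] $\kappa_N\le2dG_N$ and $G_N\le\frac\pi2\kappa_N\log(eN)$.
\item[(ii)] If, for each menu $\X\in\M$, the matrices $A\T A$ with $A\in\X$ are nonnegative combinations of $k$ positive semidefinite matrices, then $\kappa_N\le2(1+\sqrt{2\log k})^2G_N$.
\item[(iii)] If each menu in $\M$ contains an $N^{-1/2}$-net in spectral norm with at most $k$ elements, then $\kappa_N\le4(1+\sqrt{2\log k})^2G_N+2d$.
\item[(iv)] If all regressors lie in one $p$-dimensional space of matrices, then $\kappa_N\le32G_N+128p^2\log(1+N)$.
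\item[(v)] Suppose that for some $\X\in\M$ the seminorm $x\mapsto\max_{A\in\X}\norm{Ax}$ is invariant under a compact group of orthogonal matrices acting irreducibly on $\R^d$. Then $D\big(w(\X,\eye)\sqrt{d/(2N)},\eye\big)\ge N$ whenever $N\ge d$.
\end{enumerate}
\end{proposition}

By (i) and \eqref{eq:gain}, $D(\epsilon,\eye)$ is finite.
By its definition, every legal offer then has an answer that lowers $D$ by at least one.
A designer who always answers in this way is called \emph{optimal}.

\section{A Design-Based Method for Sequential Gray-Box Optimization}\label{sec:method}

The method discards actions at successively finer levels of accuracy, with separate data for each level.
Every level simulates a design game.
The designer's answers are mixtures of measurements and cannot be carried out exactly.
The level therefore chooses actual measurements that keep its information matrix above half the state of the game.
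This rounding uses a determinant barrier, an idea related to the barrier method of \citet{BSS}.

Given $N$ and $\delta\in(0,1)$, set
\begin{gather*}
h=\lceil c_\theta^2/c_v^2\rceil,\qquad \beta=\sqrt{2\log(2hN/\delta)},\qquad J=\lceil\tfrac12\log_2(hN)\rceil,\\
\epsilon_j=2^{-j}\beta,\qquad b_j=4c_Tc_v\sqrt h\,\epsilon_j.
\end{gather*}
Level $j\in\{1,\dots,J\}$ stores a set $\mathcal T^j$ of time steps, initially empty, and the state $\Gamma^j$ of an $\epsilon_j$-design game, initially $\eye$.
Its information matrix, least-squares estimate and surplus are
\[
\Lambda^j=\eye+h\sum_{i\in\mathcal T^j}A_i(u_i)\T A_i(u_i),\qquad
\mu^j=h(\Lambda^j)^{-1}\sum_{i\in\mathcal T^j}A_i(u_i)\T y_i,\qquad
S^j=\Lambda^j-\tfrac12\Gamma^j.
\]
With $\mu^0=0$ and $\U_n^0=\U_n$, actions are discarded by the rule
\begin{align}\label{eq:elim}
\U_n^{j+1}=\Big\{u\in\U_n^j:\ \varphi_n(u,\mu^j)\le\min_{u'\in\U_n^j}\varphi_n(u',\mu^j)+2L_zb_j\Big\}.
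\end{align}

At time $n$, form $\U_n^1$ and visit the levels $j=1,\dots,J$ in order.
At level $j$, put $\X=A_n(\U_n^j)$.
Let $s$ be the maximum of $\fro{A_n(u)(S^j)^{-1/2}}$ over $u\in\U_n^j$, and let $\hat u$ attain it.
\begin{enumerate}
\item[(a)] If $s>\min\{2^{-j},h^{-1/2}\}$, apply $\hat u$, add $n$ to $\mathcal T^j$, and end the time step.
\item[(b)] Otherwise, if $w(\X,2\Lambda^j)\ge\epsilon_j$, offer $\X$ to an optimal designer $h$ times in succession, updating $\Gamma^j$. Then apply $\hat u$, add $n$ to $\mathcal T^j$, and end the time step.
\item[(c)] Otherwise, form $\U_n^{j+1}$ and continue with the next level.
\end{enumerate}
If all levels are passed, apply any action in $\U_n^{J+1}$.

\begin{proposition}[The method is well defined]\label{prop:surplus}
Each $S^j$ stays positive definite, and all offers in (b) are legal moves.
Case (b) does not decrease $\det S^j$, and case (a) multiplies it by at least $1+\min\{h4^{-j},1\}$.
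\end{proposition}

\begin{proof}
Drop the index $j$ and write $A=A_n(\hat u)$.
Initially $S=\eye/2$; assume $S\succ0$ before the update.
For any $0\prec S'\preceq S$,
\begin{align}\label{eq:det}
\frac{\det(S'+hA\T A)}{\det S'}=\det\big(\eye+hA(S')^{-1}A\T\big)\ge1+hs^2.
\end{align}
Taking $S'=S$ settles case (a).

In case (b) we have $hs^2\le1$.
A sum $M$ of at most $h$ elements of $\mathcal D(\X)$ satisfies $\tr(S^{-1}M)\le hs^2$, hence $M\preceq S$.
Every state reached during the $h$ offers is thus at most $\Gamma+S\preceq2\Lambda$, so the offers are legal.
Now let $M$ be the sum of the $h$ answers and $S'=S-M/2$.
Then $S'\succ0$ and $\det S'\ge(1-hs^2/2)\det S$.
The new surplus is $S'+hA\T A$, and the claim follows from \eqref{eq:det} and $(1-x/2)(1+x)\ge1$ on $[0,1]$.
\end{proof}

\section{Regret Analysis}\label{sec:regret}

Assumptions~\ref{ass:model}--\ref{ass:noise} are in force throughout this section.

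\subsection{The upper bound}

\begin{lemma}[Number of steps per level]\label{lem:count}
With $P=\kappa_{hN}/\beta^2+4G_{hN}$, we always have $|\mathcal T^j|\le4^jP/h+4G_{hN}$.
\end{lemma}

\begin{proof}
Each occurrence of (b) uses $h$ moves of the game.
The total number of moves is at most $\min\{hN,D(\epsilon_j,\eye)\}\le4^j\kappa_{hN}/\beta^2$.

Since $\Gamma^j\succeq\eye$, we have $2S^j\preceq2\Lambda^j-\eye\preceq(\Lambda^j)^2$.
Hence $\log\det(2S^j)$, which starts at zero, never exceeds $2G_{hN}$.
By Proposition~\ref{prop:surplus} and $\log(1+x)\ge x/2$ on $[0,1]$, case (a) occurs at most $4G_{hN}\max\{4^j/h,1\}$ times.
\end{proof}

\begin{lemma}[Accuracy of the predicted outputs]\label{lem:accuracy}
With probability at least $1-\delta$, every application of \eqref{eq:elim} satisfies
$\norm{A_n(u)(\mu^j-\thetatrue)}\le b_j$ for all $u\in\U_n^j$.
\end{lemma}

\begin{proof}
For $j=0$, the claim follows from $c_\theta\le c_v\sqrt h\le b_0$.

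For $j\ge1$ we use the independence argument of \citet{Auer}.
Attach an independent random seed to each pair $(n,j)$ with $1\le j\le J+1$.
If step $n$ ends at level $j$, generate $v_n$ from $u_n$ and that seed; level $J+1$ stands for passing all levels.
By Assumption~\ref{ass:noise}, this leaves the law of the process unchanged.
The choice among (a)--(c) and the choice of $\hat u$ do not use the measurements of the current level.
By induction on $j$, the seeds of levels below $j$ therefore determine the steps that reach level $j$, their sets $\U_n^j$, the cases and actions chosen there, and the matrices $\Lambda^j$ and $\Gamma^j$ at all times.

Condition on those seeds and consider a time $n$ at which (c) occurs at level $j$.
The noise vectors $v_i$ with $i\in\mathcal T^j$ are now independent, and
\[
\mu^j-\thetatrue=(\Lambda^j)^{-1/2}Z-(\Lambda^j)^{-1}\thetatrue,\qquad
Z=h(\Lambda^j)^{-1/2}\sum_{i\in\mathcal T^j}A_i(u_i)\T v_i.
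\]
We have $\E e^{x\T Z}\le e^{hc_v^2\norm x^2/2}$, so Theorem~\ref{thm:talagrand} applies with $\sigma=c_v\sqrt h$.
Let $F(x)=\max_{A\in\X}\norm{A(\Lambda^j)^{-1/2}x}$.
As (a) did not occur and $\Lambda^j\succeq S^j$, we may take $\rho=2^{-j}$.
As (b) did not occur, $\E F(g)\le\sqrt2\epsilon_j$.
Except with probability $2e^{-\beta^2}$, the error on $\U_n^j$ is consequently at most
\[
c_Tc_v\sqrt h\,(\sqrt2\epsilon_j+\epsilon_j)+2^{-j}c_\theta\le b_j.
\]
There are at most $NJ\le(hN)^2$ pairs $(n,j)$, and $2(hN)^2e^{-\beta^2}\le\delta$.
\end{proof}

\begin{theorem}[Model-dependent regret bound]\label{thm:upper}
With probability at least $1-\delta$, the method of Section~\ref{sec:method} satisfies
\begin{align}\label{eq:upper}
R_N\le CL_z\Big(c_v\sqrt{N\kappa_{hN}}+c_v\beta\sqrt{NG_{hN}}+c_\theta\beta G_{hN}\Big).
\end{align}
If $c_\theta\le c_v$, this implies $R_N\le CL_zc_v\sqrt{N\kappa_N}\log(2N/\delta)$.
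\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:accuracy}, the functions $\varphi_n(\cdot,\mu^j)$ and $\varphi_n(\cdot,\thetatrue)$ differ by at most $L_zb_j$ on $\U_n^j$ whenever \eqref{eq:elim} is applied.
By induction, $\U_n^{j+1}$ contains $u_n^\star$, and each of its elements has regret at most $4L_zb_j$.
Thus
\[
R_N\le8L_zb_0\sum_{j=1}^J2^{-j}|\mathcal T^j|+4L_zb_0\sqrt{N/h}.
\]
By Lemma~\ref{lem:count} and $|\mathcal T^j|\le N$, the sum is at most
\[
4G_{hN}+\sum_{j\ge1}\min\{2^{-j}N,\,2^jP/h\}\le4G_{hN}+4\sqrt{NP/h}.
\]
Since $b_0=4c_Tc_v\sqrt h\beta$ and $P\ge1$, we get
$R_N\le CL_zc_v\beta(\sqrt{NP}+\sqrt h\,G_{hN})$.
If $h\ge2$, then $c_v\sqrt h\le\sqrt2c_\theta$.
If $h=1$, then $G_N\le\sqrt{NG_N}$ by \eqref{eq:gain}.
Either way \eqref{eq:upper} follows.
The last statement uses $h=1$, the inequality $G_N\le\sqrt{NG_N}$, and Proposition~\ref{prop:dimension}(i).
\end{proof}

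Substituting $\kappa_{hN}\le2dG_{hN}$ and \eqref{eq:gain} gives a bound that uses no structure.

\begin{corollary}[Model-independent regret bound]\label{cor:worst}
With probability at least $1-\delta$,
\[
R_N\le CL_zc_v\sqrt{d+\log(2hN/\delta)}\,\sqrt{Nd\log(1+hN/d)}+CL_zc_\theta\beta d\log(1+hN/d).
\]
\end{corollary}

The product $d\log N$ under the first root of \eqref{eq:source} has become a sum.
In addition, $c_\theta$ now affects the coefficient of $\sqrt N$ only through logarithms.

\subsection{The lower bound}

A large width does not by itself force regret.
If a menu is a union of balls in orthogonal subspaces, a policy can study one ball, ignore the others, and do almost as well as if it knew the parameter.
Known action costs can prevent this by favoring a part of the menu that the policy has not studied.
The next lemma shows that suitable costs exist for every menu and every way of gathering information.

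We use the matrix Chernoff inequality \citep{Tropp} in the following form.
If $H_1,\dots,H_m$ are independent $d\times d$ matrices with $0\preceq H_i\preceq\eye$ and $\sum_i\E H_i\preceq t\eye$, then $\sum_iH_i\preceq3t\eye$ with probability at least $1-de^{-t}$.
We also use that every seminorm $F$ satisfies
\begin{align}\label{eq:moment}
\E F(g)^2\le4(\E F(g))^2.
\end{align}
Indeed, if $\rho$ is its Lipschitz constant, then $\operatorname{Var}F(g)\le\rho^2$ by the Gaussian Poincar\'e inequality, while $\E F(g)\ge\sqrt{2/\pi}\,\rho$.
Fix
\[
\eta=\min\{10^{-3},(48c_T^2)^{-1}\},\qquad m=\lceil\eta^{-1}\log(64d)\rceil.
\]

\begin{lemma}[A shift that defeats adaptive sampling]\label{lem:shift}
Let $\zeta\sim\mathcal N(0,\eye)$.
Suppose that its conditional law given a $\sigma$-field $\F$ is $\mathcal N(\nu,\eye-H)$, where $0\preceq H\preceq\eye$ and $\E H\preceq\eta\eye$.
Then for every seminorm $F$ there is a deterministic $\omega\in\R^d$ with
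\[
\E F(\omega+\zeta)-\E F(\omega+\nu)\ge\frac{\E F(g)}{2\sqrt m}.
\]
\end{lemma}

\begin{proof}
Put $w=\E F(g)$.
Take $m$ independent copies $(\zeta_i,\nu_i,H_i)$ of $(\zeta,\nu,H)$, and denote the three sums by $\bar\zeta,\bar\nu,\bar H$.
Then $\E F(\bar\zeta)=\sqrt m\,w$.
We claim that $\E F(\bar\nu)\le\frac12\sqrt m\,w$.

Computing $\E e^{x\T\zeta}=e^{\norm x^2/2}$ by conditioning on $\F$ gives $\E\exp(x\T\nu-\frac12x\T Hx)=1$.
By independence,
\begin{align}\label{eq:mgf}
\E\exp\big(x\T\bar\nu-\tfrac12x\T\bar Hx\big)=1\qquad\text{for all }x\in\R^d.
\end{align}
Let $\sigma^2=3\eta m$ and $\mathcal E=\{\bar H\preceq\sigma^2\eye\}$.
The matrix Chernoff inequality gives $\Prob[\mathcal E^c]\le1/64$.
By \eqref{eq:mgf}, $\E[\mathbf 1_{\mathcal E}e^{x\T\bar\nu}]\le e^{\sigma^2\norm x^2/2}$.
Markov's inequality then shows that $Z=\mathbf 1_{\mathcal E}\bar\nu$ satisfies the hypothesis of Theorem~\ref{thm:talagrand}, so
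\[
\E[\mathbf 1_{\mathcal E}F(\bar\nu)]\le c_T\sqrt{3\eta m}\,w\le\tfrac14\sqrt m\,w.
\]
The vector $\bar\nu$ is a conditional expectation of $\bar\zeta$.
Hence $\E F(\bar\nu)^2\le4mw^2$ by Jensen's inequality and \eqref{eq:moment}, and Cauchy--Schwarz gives $\E[\mathbf 1_{\mathcal E^c}F(\bar\nu)]\le\frac14\sqrt m\,w$.
This proves the claim.

Now exchange the summands one at a time, as in Lindeberg's method.
With $\omega_i=\sum_{j<i}\zeta_j+\sum_{j>i}\nu_j$,
\[
\sum_{i=1}^m\E\big[F(\omega_i+\zeta_i)-F(\omega_i+\nu_i)\big]=\E F(\bar\zeta)-\E F(\bar\nu)\ge\tfrac12\sqrt m\,w.
\]
Some term is at least $w/(2\sqrt m)$.
Since $\omega_i$ is independent of $(\zeta_i,\nu_i)$, one of its values is the required $\omega$.
\end{proof}

\begin{theorem}[Lower bound for every model class]\label{thm:lower}
Suppose that $\Theta$ contains a closed ball of radius $r>0$, and let $a=\lceil dc_v^2/r^2\rceil$.
For all $N\ge1$ and $\epsilon>0$,
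\begin{align}\label{eq:lower}
R_N^\star\ge\frac{cL_zc_v\,\epsilon}{\sqrt{a\log(2d)}}\min\{N,aD(\epsilon,\eye)\}.
\end{align}
In particular,
\begin{align}\label{eq:lower2}
\max_{1\le n\le aN}\frac{R_n^\star}{\sqrt n}\ge cL_zc_v\sqrt{\frac{\kappa_N}{\log(2d)}}.
\end{align}
Both bounds hold already for Gaussian noise and losses that are affine in $z$.
\end{theorem}

\begin{proof}
Fix a policy, and let $\epsilon'=\epsilon/\sqrt{2a}$ and $T=\min\{N,aD(\epsilon,\eye)\}$.
By Lemma~\ref{lem:scaling} in the appendix, the adversary can force $T$ moves of the $\epsilon'$-design game from $\Gamma_0=a\eye$.
We construct a random instance in which the policy's \emph{expected} information plays the part of the designer.
After time $T-1$, all losses are zero.

\emph{The instance.}
Draw $\theta\sim\mathcal N(\theta_c,\eta c_v^2\Gamma_0^{-1})$, where $\theta_c$ is the center of the ball, and let $v_n\sim\mathcal N(0,c_v^2\eye)$ be independent.
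Suppose that steps $0,\dots,n-1$ have been constructed with deterministic menus $\X_i$.
Define the deterministic matrices
\[
M_i=\E[A_i(u_i)\T A_i(u_i)]\in\mathcal D(\X_i),\qquad
\Gamma_n=\Gamma_0+\sum_{i<n}M_i,\qquad W_n=c_v\sqrt\eta\,\Gamma_n^{-1/2}.
\]
Let $\X_n$ be the adversary's offer after the answers $M_0,\dots,M_{n-1}$, so that $w(\X_n,\Gamma_n)\ge\epsilon'$.
Introduce auxiliary observations $o_i=(M_i/\eta)^{1/2}\theta+c_vg_i$ with fresh standard Gaussian vectors $g_i$.
Given $o_0,\dots,o_{n-1}$, the parameter is Gaussian with some mean $\bar\theta_n$ and covariance $W_n^2$.
Thus $\zeta_n=W_n^{-1}(\theta-\bar\theta_n)$ is standard Gaussian.
For a deterministic vector $\omega_n$ chosen below, the problem at time $n$ is
\begin{gather*}
\U_n=\X_n\times\{q\in\R^{n_z}:\norm q=1\},\qquad A_n(A,q)=A,\\
l_n((A,q),z)=-L_z\,q\T\big(z-A\bar\theta_n+AW_n\omega_n\big).
\end{gather*}
The instance is a function of $\theta$ and the $g_i$.
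It is therefore independent of the measurement noise and of the policy's random seed.
Conditionally on $\theta\in\Theta$ and the $g_i$, it satisfies Assumptions~\ref{ass:model}--\ref{ass:noise}.

\emph{What the policy knows.}
Let $\F_n$ be generated by the policy's seed and $(u_i,y_i,o_i)_{i<n}$, and let $Q_n=\sum_{i<n}A_i(u_i)\T A_i(u_i)$.
Each $u_i$ is $\F_i$-measurable.
Given $\F_n$, the parameter is therefore Gaussian with covariance $c_v^2(\Gamma_n/\eta+Q_n)^{-1}$.
The conditional law of $\zeta_n$ is $\mathcal N(\nu_n,\eye-H_n)$ for some $\nu_n$, where
\[
H_n=\eye-\big(\eye+\eta\Gamma_n^{-1/2}Q_n\Gamma_n^{-1/2}\big)^{-1}\preceq\eta\Gamma_n^{-1/2}Q_n\Gamma_n^{-1/2}.
\]
Since $\E Q_n=\Gamma_n-\Gamma_0$, we have $\E H_n\preceq\eta\eye$.
The law of $(\zeta_n,\nu_n,H_n)$ depends only on earlier steps.
We may thus choose $\omega_n$ by Lemma~\ref{lem:shift}, applied to $F(x)=\max_{A\in\X_n}\norm{AW_nx}$.
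For this seminorm, $w_n:=\E F(g)\ge c_v\sqrt\eta\,\epsilon'$.

\emph{The regret in one step.}
If the policy selects $u_n=(A,q)$, put $x_n=W_nA\T q$.
This vector is $\F_n$-measurable and satisfies $|x_n\T x|\le F(x)$ for all $x$.
Hence
\[
\frac{r_n}{L_z}=F(\omega_n+\zeta_n)-x_n\T(\omega_n+\zeta_n)
\ge F(\omega_n+\zeta_n)-F(\omega_n+\nu_n)-x_n\T(\zeta_n-\nu_n)=:\Delta_n.
\]
The last term of $\Delta_n$ has mean zero, so $\E\Delta_n\ge w_n/(2\sqrt m)$.
Moreover $|\Delta_n|\le2F(\zeta_n-\nu_n)$.
Given $\F_n$, the vector $\zeta_n-\nu_n$ is centered Gaussian with covariance at most $\eye$, so \eqref{eq:moment} yields $\E\Delta_n^2\le16w_n^2$.

\emph{Restriction to $\Theta$.}
Let $t=d/\eta\ge1000d$, and note that $m\le6t$.
By the choice of $a$,
\[
\Prob[\theta\notin\Theta]\le\Prob[\norm g^2>t]\le2^{d/2}e^{-t/4}\le e^{-t/5}\le\frac1{256m}.
\]
Cauchy--Schwarz now gives
\[
\E[r_n\mathbf 1_{\theta\in\Theta}]\ge L_z\Big(\frac{w_n}{2\sqrt m}-\frac{4w_n}{16\sqrt m}\Big)\ge\frac{L_zc_v\sqrt\eta\,\epsilon'}{4\sqrt m}.
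\]
Some realization of the instance with $\theta\in\Theta$ thus has expected regret at least $T$ times this amount.
Since $m\le C\log(2d)$, this proves \eqref{eq:lower}.
For \eqref{eq:lower2}, apply \eqref{eq:lower} at the horizon $n=a\min\{N,D(\epsilon,\eye)\}$ whenever this is positive, and take the supremum over $\epsilon$.
\end{proof}

\citet{Jin} also builds hard problems around a Gaussian posterior, but his problems react to the measurements.
The problems above use only auxiliary observations and expected designs, so they can be fixed in advance.

\begin{corollary}[Near-optimality for every model class]\label{cor:optimal}
In the setting of Theorem~\ref{thm:lower}, the method satisfies, with probability at least $1-\delta$,
\[
R_N\le C\sqrt{\log(2d)}\,\log(2hN/\delta)\ \sqrt N\max_{1\le n\le ahN}\frac{R_n^\star}{\sqrt n}\ +\ CL_zc_\theta\beta G_{hN}.
\]
The last term can be omitted if $c_\theta\le c_v$.
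\end{corollary}

\begin{proof}
By Proposition~\ref{prop:dimension}(i), the first two terms of \eqref{eq:upper} are at most $CL_zc_v\beta^2\sqrt{N\kappa_{hN}}$.
Bound $\kappa_{hN}$ by \eqref{eq:lower2}.
For $c_\theta\le c_v$, use the last statement of Theorem~\ref{thm:upper} instead.
\end{proof}

For example, let $\Theta$ be the centered ball of radius $c_v$, so that $ah=d$.
If any method has expected regret at most $b\sqrt n\log^\alpha(2n)$ on $\M$ at all horizons $n$, with $\alpha\ge0$, then ours has regret at most $Cb\sqrt N\log^{\alpha+3/2}(2dN/\delta)$ with probability $1-\delta$.

\section{The linear bandit problem}\label{sec:bandit}

For $n_z=1$ and $l_n(u,z)=z+c_n(u)$, the problem is a linear contextual bandit with known action costs $c_n$.
Theorem~\ref{thm:upper} applies directly.
For $n_z=1$ and $L_z=1$, the instances of Theorem~\ref{thm:lower} are also of this form: the action $(A,q)$ has feature $-qA$ and measurement $-qy_n$.
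The characterization therefore holds for such bandits over every model class that is closed under $\X\mapsto\X\cup(-\X)$.

In this section and the next, $L_z=c_v=1$, $\Theta$ is the unit ball, and $N\ge d^2$.
Rates are stated up to factors polylogarithmic in $N$.
Taking $\delta=1/N$ for $N\ge2$ turns Theorem~\ref{thm:upper} into a bound in expectation, because the method always has $r_n\le4b_0$.
For a menu as in Proposition~\ref{prop:dimension}(v), applying that statement with $\lceil N/d\rceil$ in place of $N$ and then \eqref{eq:lower} gives
\begin{align}\label{eq:symmetric}
R_N^\star\ge c\,w(\X,\eye)\sqrt{dN/\log(2d)}.
\end{align}

\begin{example}[Bilinear features]
Let $d=p^2$, view $\theta$ as a $p\times p$ matrix, and let the output be $x\T\theta x'$ for unit vectors $x,x'$.
Proposition~\ref{prop:dimension}(iii) holds with $\log k\le Cp\log(2N)$.
The seminorm of the full menu is the spectral norm of $\theta$.
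It is invariant under the irreducible action of $O(p)\times O(p)$, and $w(\X,\eye)\ge c\sqrt p$.
The minimax regret with changing action costs is therefore $p^{3/2}\sqrt N$, whereas \eqref{eq:source} gives $p^2\sqrt N$.
\end{example}

\begin{remark}[Problems that react to the data]
For menus of $d$ vectors from the unit ball, Proposition~\ref{prop:dimension}(ii) recovers the rate $\sqrt{dN}$ of \citet{Chu}.
If such menus may depend on past measurements, every policy has worst-case regret at least $cd^{3/4}\sqrt N$ \citep[Theorem~1]{Jin}.
The first part of Assumption~\ref{ass:noise} is thus necessary for Theorem~\ref{thm:upper}.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

Each example is a fixed plant, and $\M$ consists of all menus formed from its regressors.

\subsection{Outputs that are affine in the action}

If $A(u)$ is affine in $u\in\R^{n_u}$, then Proposition~\ref{prop:dimension}(iv) gives regret $\sqrt{(d+n_u^2)N}$.
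This holds for any number of outputs and for all Lipschitz losses, convex or not.

As a special case, let $\theta$ be an $n_z\times n_u$ gain matrix and $z=n_z^{-1/2}\theta u$ with $\norm u\le1$.
The seminorm of the full menu is $n_z^{-1/2}\norm\theta_2$, so $w(\X,\eye)^2\ge c(n_z+n_u)/n_z$.
By \eqref{eq:symmetric}, the minimax regret is $\sqrt{n_u(n_z+n_u)N}$.
The bound \eqref{eq:source} gives $n_un_z\sqrt N$.

\subsection{An unknown impulse response}

In iterative learning control, the action is an input signal and the measurement is the response.
Let $\theta\in\R^d$ be an impulse response, let $u\in\R^d$ with $\norm u\le1$, and let $z=d^{-1/2}\,u*\theta\in\R^{2d-1}$ be the scaled full convolution.
With discrete Fourier transforms of length $2d-1$, Parseval's identity reads
\[
\norm{A(u)\theta}^2=\frac1{d(2d-1)}\sum_{i=1}^{2d-1}|\hat u_i|^2\,|\hat\theta_i|^2.
\]
Hence Proposition~\ref{prop:dimension}(ii) applies with $k=2d-1$.
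The regret is $\sqrt{dN}$ instead of $d\sqrt N$, although the action space has dimension $d$.
Applying \eqref{eq:symmetric} to the menu of a single unit impulse shows that this rate is optimal.

\subsection{A plant whose difficulty no single menu reveals}\label{sec:nested}

Split $\R^d$, with $d=k^2$, into $k$ blocks of size $k$, and let $P_j$ project onto the blocks before block $j$.
Let $\X_j$ consist of the matrices $\alpha\left[\begin{smallmatrix}x\T\\P_j\end{smallmatrix}\right]$ with $x$ a unit vector in block $j$, where $\alpha$ enforces Assumption~\ref{ass:model}.
The plant's regressors are $\bigcup_j\X_j$.
All states of the design game are block diagonal.

Take any single menu, and let $j$ be the largest index occurring in it.
Repeating a D-optimal design of its vectors $x$ from block $j$ for $T$ moves gives $\Gamma\succeq\alpha^2TP_j$, and $\alpha^2x\T\Gamma^{-1}x\le k/T$ for those vectors \citep{KW}.
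The width is then at most $2k/\sqrt T$.
A static design criterion, even maximized over all menus, would thus predict regret $k\sqrt N$.

Now offer $\X_1,\dots,\X_k$ in this order, $T\ge k/\alpha^2$ times each.
While $\X_j$ is offered, block $j$ of the state has trace at most $2\alpha^2T$, so its inverse has trace at least $k^2/(2\alpha^2T)$.
By \eqref{eq:gauss} below, the width is at least $\epsilon=k/\sqrt{\pi T}$.
Thus $D(\epsilon,\eye)\ge kT$, and \eqref{eq:lower} forces regret $k^{3/2}\sqrt N$ at $N=dkT$.

\section{Conclusions and Outlook}\label{sec:conclusion}

For every model class, the design dimension determines the best coefficient of $\sqrt N$ in gray-box optimization up to logarithmic factors.
That coefficient can be as small as $\sqrt d$ for models with $d$ identifiable parameters and $d$ inputs.

Three questions remain open.
First, Corollary~\ref{cor:optimal} compares with horizons up to $ahN$, so it need not give the minimax regret at a particular horizon where the size of $\Theta$ still limits the error.
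Second, we do not know whether Theorem~\ref{thm:upper} holds for martingale noise with many outputs.
Third, the method is not claimed to be computationally efficient.
The explicit rules in the appendix can replace the optimal designer and give the corresponding upper bounds, but the method still requires global optimization over the remaining actions.

\appendix
\section{Additional Lemmas}

\begin{lemma}[Rescaling the game]\label{lem:scaling}
For $\Gamma\succeq\eye$ and every integer $a\ge1$, we have $D(\epsilon/\sqrt{2a},a\Gamma)\ge aD(\epsilon,\Gamma)$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that $D(\epsilon,\Gamma)\ge t$ implies $D(\epsilon/\sqrt{2a},a\Gamma)\ge at$.
The case $t=0$ is trivial.
Let $\X$ witness $D(\epsilon,\Gamma)\ge t+1$, and offer it $a$ times from the state $a\Gamma$.
Each answer is at most $\eye$, so the states stay below $2a\Gamma$ and the widths are at least $\epsilon/\sqrt{2a}$.
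The final state is $a(\Gamma+M)$, where $M\in\mathcal D(\X)$ is the average answer.
Since $D(\epsilon,\Gamma+M)\ge t$, the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
We use two standard estimates:
\begin{align}\label{eq:gauss}
\E\norm{Bg}\ge\sqrt{2/\pi}\,\fro B,\qquad
\E\max_{i\le k}\norm{B_ig}\le\max_i\fro{B_i}+\sqrt{2\log k}\,\max_i\norm{B_i}_2.
\end{align}
The first follows from the singular value decomposition and Jensen's inequality, and the second from Gaussian concentration.

Let $\X_t$, $\Gamma_t$ and $w_t$ be the menu, state and width at move $t$ of a game started at $\eye$.
Put $s_t=\max_{A\in\X_t}\fro{A\Gamma_t^{-1/2}}\le1$.
If some designer guarantees $\sum_tw_t^2\le B$ over any play of at most $N$ moves, then $\kappa_N\le B$.
The \emph{greedy} designer answers $A\T A$ for a maximizer in the definition of $s_t$.
Then $\det\Gamma_{t+1}\ge(1+s_t^2)\det\Gamma_t$, and so
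\begin{align}\label{eq:potential}
\textstyle\sum_ts_t^2\le2G_N.
\end{align}

(i) The first bound follows from $w_t\le\sqrt d\,s_t$ and \eqref{eq:potential}.
For the second, take regressors $A_0,\dots,A_{N-1}$, and put $\Lambda_n=\eye+\sum_{i<n}A_i\T A_i$ and $f_n=\fro{A_n\Lambda_n^{-1/2}}$.
Then $\log\det\Lambda_N\le\sum_nf_n^2$.
Let $f_{(t)}$ be the $t$-th largest of the $f_n$.
Offer the singletons $\{A_n\}$ belonging to the $t$ largest values, in their original order.
When $\{A_n\}$ is offered, the state is at most $\Lambda_n$, so the width is at least $\sqrt{2/\pi}f_{(t)}$.
Thus $f_{(t)}^2\le\pi\kappa_N/(2t)$, and summing over $t$ proves the claim.

(ii) Let $P_1,\dots,P_k$ be the generating matrices for $\X_t$, omitting any that vanish.
Let $B_i$ be $P_i^{1/2}\Gamma_t^{-1/2}$ scaled to unit Frobenius norm.
If $A\T A=\sum_i\alpha_iP_i$ with $\alpha_i\ge0$, then
\[
\norm{A\Gamma_t^{-1/2}g}^2=\sum_i\alpha_i\tr(P_i\Gamma_t^{-1})\norm{B_ig}^2\le s_t^2\max_i\norm{B_ig}^2.
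\]
Hence $w_t\le(1+\sqrt{2\log k})s_t$, and \eqref{eq:potential} applies.

(iii) Replacing each regressor by a nearest element of the net gives $w_t\le(1+\sqrt{2\log k})s_t+\sqrt{d/N}$.
Square, sum, and use \eqref{eq:potential}.

(iv) Let $\mathcal V$ be the $p$-dimensional space, and put $\rho_t=\max_{A\in\X_t}\norm{A\Gamma_t^{-1/2}}_2\le1$.
The symmetric convex set
\[
\mathcal K=\{B\in\mathcal V\Gamma_t^{-1/2}:\ \fro B\le s_t,\ \norm B_2\le\rho_t\}
\]
is covered by at most $5^p$ translates of $\mathcal K/2$ with centers in $\mathcal K$.
The maximum of $\norm{Bg}$ over $\mathcal K$ is at most twice the maximum over the centers.
By \eqref{eq:gauss}, $w_t\le2s_t+4\sqrt p\,\rho_t$, and so $w_t^2\le8s_t^2+32p\rho_t^2$.

The designer answers $\frac12(A_t\T A_t+\tilde A_t\T\tilde A_t)$ for two elements of $\X_t$.
The first is the greedy choice for the matrix $\eye+\sum_{i<t}A_i\T A_i\preceq2\Gamma_t$.
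The argument for \eqref{eq:potential} then gives $\sum_ts_t^2\le4G_N$.

For the second, let $E_1,\dots,E_p$ be a Frobenius-orthonormal basis of $\mathcal V$, and let $\phi(A)$ be the coordinate vector of $A$.
Put $\Phi_t=\eye_p/p+\sum_{i<t}\phi(\tilde A_i)\phi(\tilde A_i)\T$.
Let $\tilde A_t$ maximize $\phi(A)\T\Phi_t^{-1}\phi(A)$ over $\X_t$, with maximum $\xi_t$.
Then $\phi(A)\phi(A)\T\preceq\xi_t\Phi_t$ for all $A\in\X_t$.
The linear map $\Phi\mapsto\sum_{i,j}\Phi_{ij}E_i\T E_j$ preserves the semidefinite order, and $\sum_iE_i\T E_i\preceq p\eye$.
Therefore
\[
A\T A\preceq\xi_t\Big(\eye+\sum_{i<t}\tilde A_i\T\tilde A_i\Big)\preceq2\xi_t\Gamma_t,
\]
which gives $\rho_t^2\le2\min\{1,\xi_t\}\le4\log(1+\xi_t)$.
Since $\det\Phi_{t+1}=(1+\xi_t)\det\Phi_t$ and $\tr\Phi_t\le1+t$, we obtain $\sum_t\rho_t^2\le4p\log(1+N)$.
Combining the two sums proves (iv).

(v) Let $F$ be the invariant seminorm.
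The function $B\mapsto\E F(Bg)$ is convex and invariant under conjugation by the group.
By irreducibility, the group average of a symmetric matrix $B$ is $(\tr B/d)\eye$.
Two applications of Jensen's inequality give
\[
w(\X,\Gamma)\ge\frac{\tr\Gamma^{-1/2}}d\,w(\X,\eye)\ge\sqrt{\frac d{\tr\Gamma}}\,w(\X,\eye).
\]
If the adversary always offers $\X$, then $\tr\Gamma\le d+N\le2N$ during the first $N$ moves, which proves the claim.
\end{proof}

\end{document}
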